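# THE OPTIMAL SINGLE-SAMPLE COMPETITIVE RATIO FOR THE ONLINE STACKER CRANE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Online Stacker Crane problem, transportation requests arrive one at a time and must be inserted irrevocably into a cyclic schedule. For independent requests, recent work obtains a competitive ratio of 3.5 from one sample of each request distribution. We prove that the optimal ratio in this model is exactly 3. The upper bound follows from the earlier argument with an exact TSP solver. Our contribution is the matching lower bound, which holds even for randomized algorithms that know the distributions, and for any number of vehicles. We also give a *polynomial-time* single-sample algorithm with ratio $792/227<3.49$ for one vehicle in an arbitrary metric. Obtaining such a ratio from the earlier analysis would require a 1.49-approximation for metric TSP.

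## 1 INTRODUCTION

Historical data can help an online algorithm prepare for requests it has not yet seen. A minimal model of such data gives the algorithm one independent sample from each request distribution. Anonymous (2026) studies this model for the Online Stacker Crane problem, which contains online TSP by insertion, and proves a competitive ratio of 3.5.

That algorithm builds a *backbone* tour on the samples and serves each real request by an excursion from a nearby point. The excursions cost at most twice the expected optimum. The backbone costs at most $\alpha$ times the expected optimum, where $\alpha$ is the approximation ratio of the TSP subroutine. The resulting bound of $\alpha+2$ raises two questions. Can an efficient algorithm do better without progress on metric TSP? Can any algorithm go below 3? We answer the first question positively and the second negatively.

### 1.1 Our Contributions

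- **A better polynomial-time ratio.** We give a randomized polynomial-time algorithm with expected competitive ratio $792/227<3.49$, under the same assumptions as the bound of 3.5 (Theorem 1). The main step is a dichotomy. Either a spanning tree of the samples has a cheap parity correction, or edge exchanges let us remove many samples from it while lengthening the excursions only slightly.
- **The optimal ratio.** No algorithm has ratio below 3, whatever its running time or knowledge of the distributions. Hence the optimal ratio is exactly 3, and additional samples cannot improve it (Theorem 2). This also holds for every fleet size.
- **Efficient optimality when empty travel is small.** If empty travel makes up a fraction $\eta$ of the expected optimum, one branch of our algorithm has ratio $3+2\eta$ (Corollary 1). The constant 3 is optimal, since $\eta\to0$ in our lower bound.

We do not determine the best polynomial-time ratio on general instances. It lies between 3 and 3.49.

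**Outline.** Section 2 fixes notation. Section 3 presents the algorithm and Section 4 the lower bound. Their proofs appear in Appendices A and B. Appendix C treats multiple vehicles.

### 1.2 Related Work

**Sample-Augmented Routing.** The closest work is Anonymous (2026), whose model and excursion rule we retain. Building a solution on a sample and attaching the real requests to it also underlies the algorithms of Shmoys & Talwar (2008) and Garg et al. (2008). For a priori TSP, Blauth et al. (2023) obtain a 3.1-approximation using a sparser sample, which motivates our pruning. Their algorithm knows the activation probabilities and is compared with the best fixed order, so its guarantee does not transfer to our benchmark. MacRury et al. (2027) study single-sample prize-collecting TSP, where acceptance is online but the route is chosen afterwards.

**Offline TSP.** The algorithm of Christofides (1976) and Serdyukov (1978) gives $\alpha=3/2$. The improvements of Karlin et al. (2024) and Gurvits et al. (2024) lower this by about $10^{-36}$ and $10^{-34}$. We use the vertex penalties of Held & Karp (1970) and several ideas from graphic TSP. Parity correction with weight $1/3$ and exchangeable pairs of edges appear in Mömke & Svensson (2016). Sebő & Vygen (2014) use ear decompositions to balance a bound above $4/3$ against one below $3/2$. In our setting the second bound comes from omitting samples, which offline TSP does not permit.

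**Online and Universal Tours.** We use the fact that at least half the points of a tour have a tour neighbor that arrived earlier. This is familiar from analyses of greedy insertion (see Rosenkrantz et al., 1977, and Anonymous, 2026, Lemma 9). Our lower bound forces a new payment in each phase, in the spirit of Imase & Waxman (1991). Graphs of high girth were used for universal TSP lower bounds by Gorodezky et al. (2010).

## 2 PRELIMINARIES

**Model.** A request $R_i=(s_i,t_i)$ consists of a pick-up and a drop-off in a metric space $(\mathcal V,d)$. A schedule is a cyclic order of requests. Its cost is the sum of the service lengths $\ell_i=d(s_i,t_i)$ and the distances from each drop-off to the next pick-up. The minimum cost is $\mathrm{OPT}(R)$. Requests arrive in the order $R_1,\dots,R_n$, and each is inserted without reordering the earlier ones.

The algorithm first receives samples $R'_1,\dots,R'_n$. Both $R_i$ and $R'_i$ have the unknown distribution $\mathcal P_i$, and all $2n$ draws are independent. The algorithm is $c$-competitive if $\mathbb E[\mathrm{ALG}]\le c\,\mathbb E[\mathrm{OPT}(R)]$. We assume that $\mathbb E[\mathrm{OPT}(R)]$ is finite. We also assume $n\ge3$, since otherwise there is only one schedule. Ties are broken by fixed rules.

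**Links and radii.** We treat the $2n$ endpoints of an instance $Z$ as distinct vertices, even when their locations coincide. A *service edge* joins the two endpoints of one request. A *link* joins endpoints of different requests. We write $d(F)$ for the length of an edge set or walk $F$. Distances between requests or sets are minimum distances between their points.

Let $H$ be the $n$ links of an optimal schedule of $Z$. Define

$$L=\sum_i\ell_i,\qquad D=d(H),\qquad r_i=\min_{j\ne i}d(Z_i,Z_j),\qquad \sigma=D-\sum_i r_i .$$

Thus $\mathrm{OPT}=L+D$. Let $h_i$ be the length of the longer of the two links of $H$ at request $i$. Both links have length at least $r_i$, and their excesses over $r_i$, summed over all $i$, total $2\sigma$. Therefore

$$0\le\sum_i(h_i-r_i)\le2\sigma. \tag{1}$$

These quantities have the same expectations on $R$ and on $R'$. We name the instance only when needed.

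**Connectors.** A *connector* $T$ is a set of $n-1$ links that forms a spanning tree on the requests. Adding the service edges gives a tree $T^+$ on the endpoints. An endpoint is *idle* if no link of $T$ meets it, in which case it is a leaf of $T^+$. A minimum connector has length at most $D$.

**Parity correction.** For a tree $S$, let $\mu(S)$ be the minimum length of a perfect matching on its odd-degree vertices. By the triangle inequality, $\mu(S)$ is also the minimum length of an edge multiset with exactly these odd-degree vertices. The tree and the matching form a closed walk of length $\phi(S)=d(S)+\mu(S)$. We use three facts.

- **(P1)** If the vertices of $S$ are endpoints of $Z$, then $\mu(S)\le\mathrm{OPT}(Z)/2$. To see this, shortcut the optimal route to the odd-degree vertices and split it into two matchings.
- **(P2)** Let $y\ge0$ be edge weights on the complete graph on $V(S)$. If every cut containing an odd number of edges of $S$ has weight at least 1, then $\mu(S)\le\sum_e y_ed(e)$ (Edmonds & Johnson, 1973).
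- **(P3)** If $S'$ is obtained from $S$ by attaching a leaf with an edge $e$, then $\phi(S)\le\phi(S')\le\phi(S)+2d(e)$. Indeed, adding $e$ to a parity correction of either tree gives one for the other.

## 3 Routing with a Partial Backbone

In an optimal schedule, each request is adjacent to its predecessor's drop-off and its successor's pick-up. An excursion needs only one of these two anchors. Algorithm 1 uses this redundancy in two ways. The *one-sided backbone* keeps all sampled pick-ups or all sampled drop-offs. The *pruned backbone* may discard whole samples, but only from a small random set, so that both anchors are rarely lost.

> **Algorithm 1** Partial Backbone with Excursions
>
> **Input:** Samples $R'_1,\dots,R'_n$, with service lengths $\ell_i$ and radii $r_i$
>
> **Phase 1: Backbone construction**
> 1. With probability $27/227$, build a **one-sided** tree:
>    - Compute a minimum connector $T$ and set $S\leftarrow T^+$.
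>    - By a fair coin, delete from $S$ either all idle pick-ups or all idle drop-offs.
> 2. Otherwise, build a **pruned** tree:
>    - Mark each sample independently with probability $\delta=1/10$. Set $\pi_i=r_i$ if $i$ is marked, and $\pi_i=0$ otherwise.
>    - Compute a connector $T^*$ minimizing $\Psi(X)=d(X)+\sum_i\pi_i(\deg_X(i)-2)$, and set $S\leftarrow(T^*)^+$.
>    - For each marked leaf $i$ of $T^*$, let $\lambda_i$ be $\ell_i$ plus the length of its link. Delete both endpoints of $i$ from $S$ with probability $r_i/\lambda_i$, where $0/0=0$.
> 3. Let $B$ be a closed walk of length $\phi(S)$ through $V(S)$.
>
> **Phase 2: Online insertion**
>
> 4. When $R_i$ arrives, choose $v\in V(B)\cup V(R_{<i})$ nearest to $R_i$. Splice $v\to s_i\to t_i\to v$ into the current walk at a visit to $v$.

Here $V(R_{<i})$ is the set of endpoints of the earlier requests. Minimizing $\Psi$ is a minimum spanning tree problem in which a link $e$ between requests $i$ and $j$ has weight $d(e)+\pi_i+\pi_j$. The algorithm therefore runs in polynomial time.

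The schedule is the order in which the walk serves the real requests. Splicing preserves the earlier order. Let $a_i=d(R_i,V(B)\cup V(R_{<i}))$. The triangle inequality gives

$$\mathrm{ALG}\le d(B)+2L(R)+2\sum_i a_i. \tag{2}$$

**Analysis of Algorithm 1.** Fix the samples, a minimum connector $T$, and the optimal links $H=H(R')$. When $T$ is rooted, let $p(v)$ be the parent of request $v$ and let $e_v$ be the link between them. We first find links of $H$ that both cover the tree and can be exchanged into it.

**Lemma 1 (Exchangeable Cover).** *There are a rooting of $T$, a subtree $S_0$ of $T^+$, a set $J$ of non-root requests, and, for each $v\in J$, a link $f_v\in H$ joining $v$ to a request $z(v)$, such that:*

*(a) $S_0$ contains all non-idle endpoints and both ends of every $f_v$. Each edge of $S_0$ lies on the tree path between the ends of some $f_v$.*

*(b) $z(v)\ne p(v)$ for every $v\in J$.*

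*(c) For every $J'\subseteq J$, replacing $e_v$ by $f_v$ for all $v\in J'$ turns $T$ into a connector.*

Put $K=\sum_{v\in J}d(f_v)$. This quantity depends only on $R'$ and is used only in the analysis. When $K$ is small, the one-sided backbone is short.

**Lemma 2.** *The one-sided backbone satisfies $\mathbb E[d(B)]\le\mathbb E\left[\frac43\mathrm{OPT}+\frac23K\right]$.*

**Lemma 3.** *If a backbone always contains all sampled pick-ups, or always contains all sampled drop-offs, then $\mathbb E\left[\sum_i a_i\right]\le\mathbb E[D]$.*

When $K$ is large, pruning saves an amount of order $\delta K$. It adds only an amount of order $\delta^2D$ to the excursions.

**Lemma 4.** *With $g=\delta(1-\delta)$, the pruned backbone satisfies*

$$\mathbb E[d(B)]\le\mathbb E\left[\tfrac32\mathrm{OPT}-gK+(2\delta+4g)\sigma\right].$$

**Lemma 5.** *With the pruned backbone,*

$$\mathbb E\Big[\sum_i a_i\Big]\le\mathbb E\left[\left(1+\tfrac{\delta^2}{2}\right)D-(1-2\delta-2\delta^2)\sigma\right].$$

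The probability in Step 1 is chosen so that the terms in $K$ cancel.

**Theorem 1.** *For the Online Stacker Crane problem with independent requests from arbitrary distributions, Algorithm 1 uses one sample per distribution, runs in polynomial time, and has expected competitive ratio at most $792/227<3.49$.*

A different parity correction, in the spirit of the large-arcs algorithm of Frederickson et al. (1978), gives a better bound when service dominates the cost.

**Corollary 1.** *If $\mathbb E[D]\le\eta\,\mathbb E[\mathrm{OPT}]$, then always using the one-sided backbone gives expected competitive ratio at most $3+2\eta$.*

## 4 A Tight Lower Bound

### 4.1 The Three-Phase Instance

We use a bipartite graph that looks locally like a tree. Its two sides are called *hubs* and *terminals*. Fix an integer $k\ge2$.

**Lemma 6.** *There is a finite bipartite graph $G$ of girth greater than $2k^3$ with a hub set $A$ and $N=k^8|A|$ terminals, in which every terminal has degree $2k^4$.*

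Let $d_G$ be the graph distance. For $q=1,2,3$, define the metric $d_q=\min\{d_G,k^q\}$. The instance uses $d=d_3$. For each terminal $u$, choose uniformly random neighbors $x_u$ and $y_u$, with all choices independent. Requests arrive in three phases, each listing the terminals in a fixed order:

1. the requests $(u,u)$;
2. the requests $(x_u,u)$;
3. the requests $(u,y_u)$.

These $3N$ requests are independent.

### 4.2 Analysis of the Instance

Offline, the three requests of a terminal form a path of length 2, and these paths can be joined with little empty travel.

**Lemma 7.** *We have $L=2N$ and $\mathbb E[D]\le2N/k$.*

Online, each phase costs almost $2N$, because its requests mostly lie off the route already chosen. Fix any algorithm, and let $C_q$ be the cost of its schedule after phase $q$, measured in $d_q$. Thus $C_3=\mathrm{ALG}$.

**Lemma 8.** *We have $C_1\ge2N$. For $q=2,3$,*

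$$\left(1+\tfrac2k\right)\mathbb E[C_q]\ge\mathbb E[C_{q-1}]+2N\left(1-\tfrac1k\right).$$

**Theorem 2.** *Without restrictions on running time, the optimal expected competitive ratio for the single-sample Online Stacker Crane problem is exactly 3. No smaller ratio is possible even for a randomized algorithm that knows all the distributions.*

## A PROOFS FOR ALGORITHM 1

*Proof of Lemma 1.* Since $n\ge3$, some request $o$ has degree at least 2 in $T$. Root $T$ at $o$, and root $T^+$ at a non-idle endpoint $x_0$ of $o$. Start with $S_0=\{x_0\}$ and $J=\emptyset$. Call a request *reached* if one of its endpoints is in $S_0$. Repeat the following step until every request is reached.

Take a component $C$ of $T^+-V(S_0)$ that contains an unreached request. Exactly one tree edge $ab$ leaves $C$, with $a\in V(S_0)$ and $b\in C$. Let $u$ be the request containing $a$. Let $U\neq\emptyset$ be the set of requests with both endpoints in $C$. A request with exactly one endpoint in $C$ has service edge $ab$, so it can only be $u$.

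Some request lies outside $U\cup\{u\}$. If $u\ne o$, take $o$. If $u=o$, then $T$ has a link at $o$, other than $ab$, whose end at $o$ is outside $C$:

- If $ab$ is a link, take any other link at $o$.
- If $ab$ is the service edge of $o$, then $a=x_0$. Take a link at $x_0$.

The other end of this link is also outside $C$, and its request is the one we need.

Deleting $u$ from the optimal cyclic order leaves a path through all other requests. Hence some link $f_v\in H$ joins a request $v\in U$ to a request $z(v)\notin U\cup\{u\}$. Its end at $z(v)$ is outside $C$. The path $P_v$ in $T^+$ between the ends of $f_v$ therefore climbs from $v$ to $a$, and so contains $e_v$. The upper end of $e_v$ lies in $C\cup\{a\}$. Thus $p(v)\in U\cup\{u\}$, which gives (b). Add $v$ to $J$ and $P_v$ to $S_0$. Then $S_0$ is still a subtree, and $v$ is newly reached.

At termination, $S_0$ meets every request. It therefore contains every link of $T$, and hence every non-idle endpoint. Since $S_0$ is the union of the paths $P_v$, (a) holds.

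For (c), perform the exchanges in reverse order of selection. If $w$ was selected after $v$, then $w$ was still unreached after $P_v$ was added, so $e_w\notin P_v$. Hence $P_v$ is intact when we process $v$. Adding $f_v$ closes a cycle through $e_v$, and deleting $e_v$ restores a spanning tree containing all service edges. □

*Proof of Lemma 2.* Fix $R'$. Put weight $1/3$ on each edge of $S_0$, and add weight $2/3$ on each $f_v$. A cut with at least three edges of $S_0$ has weight at least 1. By Lemma 1(a), a cut with exactly one edge of $S_0$ is crossed by some $f_v$, so it too has weight at least 1. Now (P2) gives

$$\phi(S_0)\le\tfrac43d(S_0)+\tfrac23K.$$

Every edge of $T^+$ outside $S_0$ is a service edge leading to an idle endpoint. Let $I$ be the total length of these edges. Then $d(S_0)=L+d(T)-I\le\mathrm{OPT}-I$.

The algorithm's tree $S$ is obtained from $S_0$ by attaching some of these leaves and deleting some other leaves. Each missing leaf is attached with probability $1/2$. By (P3),

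$$\mathbb E[\phi(S)\mid R']\le\tfrac43(\mathrm{OPT}-I)+\tfrac23K+I\le\tfrac43\mathrm{OPT}+\tfrac23K. \qquad\square$$

*Proof of Lemma 3.* Define the hybrid instance

$$Z^i=(R_1,\dots,R_i,R'_{i+1},\dots,R'_n).$$

It has the same distribution as $R$. Suppose the backbone contains all sampled pick-ups. The successor of $i$ in the optimal schedule of $Z^i$ is an earlier request or a sample. In either case its pick-up is available as an anchor. Thus $a_i$ is at most the length of the link leaving $i$ in $H(Z^i)$. This length has the same expectation as that of the link leaving $i$ in $H(R)$. Summing over $i$ gives $\mathbb E[D]$. For drop-offs, use predecessors. □

*Proof of Lemma 4.* Fix $R'$ and the marks. Since $n\ge3$, no two leaves of $T^*$ are adjacent, so $S$ remains a nonempty tree. Pruning a marked leaf $i$ saves $\lambda_i$ with probability $r_i/\lambda_i$. The expected length of $S$ is therefore

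$$L+d(T^*)-\sum_{i\text{ leaf of }T^*}\pi_i\le L+\Psi(T^*), \tag{3}$$

because non-leaves contribute nonnegative penalties to $\Psi$.

We compare $T^*$ with the following connector $T'$. Starting from $T$, exchange $e_v$ for $f_v$ whenever $v\in J$, $p(v)$ is marked, and $z(v)$ is unmarked. Lemma 1(c) shows that $T'$ is a connector. By Lemma 1(b), each exchange occurs with probability $g$. When it occurs, it decreases $\Psi$ by the possibly negative amount $d(e_v)+r_{p(v)}-d(f_v)$. With $o$ the root of $T$, averaging over the marks gives

$$\mathbb E[\Psi(T')\mid R']=d(T)+\delta\sum_{v\ne o}\big(r_v+r_{p(v)}\big)-2\delta\sum_i r_i-g\sum_{v\in J}\big(d(e_v)+r_{p(v)}-d(f_v)\big).$$

For each $v\ne o$, both $r_v$ and $r_{p(v)}$ are at most $d(e_v)$. Among the terms indexed by $v$, the total coefficient of $r_{p(v)}$ is $\delta$ or $\delta-g$, and both are nonnegative. We may thus replace both radii in those terms by $d(e_v)$. Using $d(T)\le D$, we obtain

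$$\mathbb E[\Psi(T')\mid R']\le D+2\delta\sigma-g\sum_{v\in J}\big(2d(e_v)-d(f_v)\big).$$

Since $d(e_v)\ge r_v$ and $d(f_v)\le h_v$, inequality (1) yields

$$\sum_{v\in J}\big(2d(e_v)-d(f_v)\big)\ge\sum_{v\in J}\big(d(f_v)-2(h_v-r_v)\big)\ge K-4\sigma.$$

As $\Psi(T^*)\le\Psi(T')$, it follows from (3) that

$$\mathbb E[d(S)\mid R']\le\mathrm{OPT}-gK+(2\delta+4g)\sigma.$$

By (P1), the matching adds at most $\mathrm{OPT}/2$. □

*Proof of Lemma 5.* If sample $j$ is deleted, the far end of its link remains in the backbone, within distance $\lambda_j$ of both its endpoints. Hence every endpoint $x$ of every sample $j$ satisfies

$$\mathbb E[d(x,V(B))\mid R,R',\text{marks}]\le r_j(R'). \tag{4}$$

Call $i$ a *valley* of an instance if both its neighbors in the optimal schedule have larger indices. Fix $R$, $R'$ and $i$. For the hybrid $Z^i$ from the proof of Lemma 3, write $r=r_i(Z^i)$ and $h=h_i(Z^i)$. We claim that

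$$\mathbb E[a_i\mid R,R']\le r+\delta(h-r)+\delta^2r\,\mathbf 1[i\text{ is a valley of }Z^i]+\delta^2\sum_{j\ne i}\big(r_j(R')-d(R_i,R'_j)\big)^+. \tag{5}$$

Let $j$ be a request nearest to $i$ in $Z^i$. If $j<i$, then $a_i\le r$ and (5) holds. Suppose $j>i$. Choose a neighbor $j'\ne j$ of $i$ in the optimal schedule of $Z^i$, taking $j'<i$ unless $i$ is a valley. There are three cases.

- Sample $j$ is unmarked. This has probability $1-\delta$, and then $a_i\le r$.
- Sample $j$ is marked, and either $j'<i$ or sample $j'$ is unmarked. Then $a_i\le h$.
- Otherwise $i$ is a valley and both samples are marked. For a valley, this has probability $\delta^2$. By (4), the conditional expectation of $a_i$ is at most $r+r_j(R')$. Since $r=d(R_i,R'_j)\le h$, this is at most $h+r+(r_j(R')-d(R_i,R'_j))^+$.

Averaging these cases proves (5).

Now take expectations and sum over $i$. The first three terms of (5) depend only on $i$ and $Z^i$, so we may evaluate them on $R$ instead. The first sums to $D-\sigma$. By (1), the second sums to at most $2\delta\sigma$. No two valleys are adjacent, and each valley $i$ has two links of length at least $r_i$. The third therefore sums to at most $\delta^2D/2$.

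For the last term, define $r_j^{-i}=\min_{l\notin\{i,j\}}d(R'_l,R'_j)$, so that $r_j^{-i}\ge r_j(R')$. The requests $R_i$ and $R'_i$ have the same law, and each is independent of $(r_j^{-i},R'_j)$. Consequently,

$$\mathbb E\big(r_j(R')-d(R_i,R'_j)\big)^+\le\mathbb E\big(r_j^{-i}-d(R'_i,R'_j)\big)^+.$$

Fix $R'$ and $j$. The quantity inside the right-hand expectation is positive only if $i$ is the unique nearest sample to $j$. In that case it is at most $h_j(R')-r_j(R')$, because $j$ has a tour neighbor other than $i$. By (1), its sum over all pairs $i\neq j$ is at most $2\sigma(R')$. The last term of (5) thus contributes at most $2\delta^2\,\mathbb E[\sigma]$. Adding the four bounds proves the lemma. □

*Proof of Theorem 1.* For the one-sided branch, apply Lemma 3 to each outcome of the coin. Together with (2) and Lemma 2, this gives

$$\mathbb E[\mathrm{ALG}\mid\text{one-sided}]\le\tfrac{10}{3}\mathbb E[\mathrm{OPT}]+\tfrac23\mathbb E[K].$$

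For the pruned branch, $\delta=0.1$ and $g=0.09$. By (2) and Lemmas 4 and 5,

$$\begin{aligned}\mathbb E[\mathrm{ALG}\mid\text{pruned}]&\le\mathbb E\big[1.5\,\mathrm{OPT}-0.09K+0.56\sigma+2L+2.01D-1.56\sigma\big]\\&\le3.51\,\mathbb E[\mathrm{OPT}]-0.09\,\mathbb E[K].\end{aligned}$$

The branches have probabilities $27/227$ and $200/227$. Since $27\cdot\frac23=200\cdot0.09$, the terms in $K$ cancel, leaving

$$\mathbb E[\mathrm{ALG}]\le\frac{90+702}{227}\,\mathbb E[\mathrm{OPT}]=\frac{792}{227}\,\mathbb E[\mathrm{OPT}].\qquad\square$$

*Proof of Corollary 1.* Each endpoint meets one service edge and one link of $H$. The multiset union of $T$ and $H$ therefore has the same odd-degree vertices as $T^+$. Hence $\phi(T^+)\le L+2d(T)+D\le L+3D$. By (P3), the one-sided backbone is no longer than this. Inequality (2) and Lemma 3 give

$$\mathbb E[\mathrm{ALG}]\le\mathbb E[3L+5D]\le(3+2\eta)\,\mathbb E[\mathrm{OPT}].\qquad\square$$

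## B PROOFS FOR THE LOWER BOUND

*Proof of Lemma 6.* For all integers $\Delta,\gamma\ge3$, there is a finite $\Delta$-regular graph of girth at least $\gamma$ (Erdős & Sachs, 1963). Take such a graph $G_0$ with degree $2k^{12}$ and girth greater than $2k^3$, and let $A=V(G_0)$. For each vertex $w$, partition its neighbors into $k^8$ groups of size $2k^4$. For each group, create a terminal adjacent to the hubs in that group.

Map each terminal to the vertex $w$ that created it, and each hub to itself. Terminals created by the same vertex have disjoint neighborhoods. A cycle of $G$ therefore maps to a closed non-backtracking walk of the same length in $G_0$. Such a walk contains a cycle, so its length exceeds $2k^3$. □

*Proof of Lemma 7.* The service lengths sum to $2N$. Serve $(x_u,u)$, $(u,u)$ and $(u,y_u)$ consecutively, and regard the result as an arc from hub $x_u$ to hub $y_u$. For a hub $a$, let

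$$X_a=|\{u:x_u=a\}|-|\{u:y_u=a\}|.$$

Then $\mathbb E[X_a]=0$. The indicators defining $X_a$ are independent, and each has variance at most its mean. Thus $\sum_a\mathbb E[X_a^2]\le2N$. By Cauchy–Schwarz, $\mathbb E\sum_a|X_a|\le\sqrt{2N|A|}$.

Add $\frac12\sum_a|X_a|$ empty trips to balance the degrees. Add also a directed cycle of $|A|$ empty trips through all hubs. The result is connected and Eulerian, so it gives a closed route serving all requests. Every empty trip has length at most $k^3$. Since all schedules have the same service cost,

$$\mathbb E[D]\le k^3\big(|A|+\sqrt{N|A|}\big)=N(k^{-5}+k^{-1})\le2N/k.\qquad\square$$

*Proof of Lemma 8.* Distinct terminals are at $d_1$-distance at least 2, so $C_1\ge2N$.

Fix $q\in\{2,3\}$. Condition on the samples, the algorithm's randomness, and all requests before phase $q$. This determines the schedule before phase $q$. That schedule has at most $2N$ *gaps* $(x,y)$, each running from a drop-off to the next pick-up. For every gap with $d_G(x,y)<k^q$, fix a shortest path from $x$ to $y$ in $G$. These paths contain at most $2Nk^3$ edges in total.

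The requests of phase $q$ correspond to distinct edges of $G$, and each edge is requested with probability $1/(2k^4)$. Call such a request *fresh* if its edge lies on none of the fixed paths. The expected number of fresh requests is at least $N(1-1/k)$.

Delete the non-fresh requests of phase $q$ from the schedule at the end of that phase. By the triangle inequality, its $d_q$-cost does not increase. Since the old order is preserved, each fresh request lies in one old gap. Consider a gap $(x,y)$ containing $j\ge0$ fresh requests. Let $W$ be the $d_q$-length of the route from $x$ through these requests to $y$, including their service. We claim that

$$\left(1+\tfrac2k\right)W\ge d_{q-1}(x,y)+2j. \tag{6}$$

*Case $W<k^q$.* No distance along this route is truncated. The route therefore expands to a walk of length $W$ in $G$ that uses all $j$ fresh edges. In particular $d_G(x,y)<k^q$, so a path $P$ was fixed for this gap. The walk and $P$ together have fewer than $2k^3$ edges, so their union is a tree. In a tree, a walk from $x$ to $y$ uses every edge of $P$, and uses every other edge an even number of times. No fresh edge lies on $P$. Hence $W\ge d_G(x,y)+2j$, which implies (6).

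*Case $W\ge k^q$.* Here $d_{q-1}(x,y)\le k^{q-1}\le W/k$. All requests of phase $q$ have length 1 and cross the bipartition in the same direction. Consecutive ones are therefore separated by an empty trip of length at least 1. Thus $2j\le W+1\le W+W/k$, and (6) follows.

The old service lengths are 0 or 1, so they agree in $d_q$ and $d_{q-1}$. Sum (6) over all gaps, add these service lengths, and take expectations. □

*Proof of Theorem 2.* For the upper bound, we follow Anonymous (2026), using an optimal tour of the sampled pick-ups as the backbone. Its length is at most $\mathrm{OPT}(R')$. Inequality (2) and Lemma 3 then give ratio 3.

For the lower bound, two applications of Lemma 8 give

$$(1+2/k)^2\,\mathbb E[\mathrm{ALG}]\ge(6-4/k)N.$$

Lemma 7 gives $\mathbb E[\mathrm{OPT}]\le(2+2/k)N$. Therefore

$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}]}\ge\frac{3-2/k}{(1+2/k)^2(1+1/k)},$$

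which tends to 3 as $k\to\infty$. The argument allows the algorithm to depend arbitrarily on the distributions. □

## C THE OPTIMAL RATIO FOR MULTIPLE VEHICLES

Suppose there are $m$ vehicles, each starting and ending at its own specified depot. Depots may coincide. Each request is inserted irrevocably into one vehicle's route, and the cost is the total length of the routes.

**Lemma 9.** *For every $m\ge1$, the optimal single-sample competitive ratio without restrictions on running time is 3.*

*Proof.* For the upper bound, we use the argument of Anonymous (2026, Lemma 11) with an exact backbone. Compute minimum-length depot tours covering the sampled pick-ups. Their total length is at most $\mathrm{OPT}(R')$. Run Phase 2 of Algorithm 1, allowing every depot as an anchor. In an optimal solution of $Z^i$, the stop after request $i$ is a depot, a sampled pick-up, or the pick-up of an earlier request. All of these are available as anchors. As in Lemma 3, $\mathbb E\sum_i a_i$ is at most the expected empty travel of the optimum. Inequality (2) gives ratio 3.

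For the lower bound, use the instance of Section 4 with all depots at one hub. The route in Lemma 7 visits this hub, so the bound on the optimum still holds. Concatenate the algorithm's $m$ request lists in a fixed order. This produces a single cyclic schedule that changes only by insertions. By the triangle inequality, it costs no more than the $m$ routes. Lemma 8 applies to this schedule, and the lower bound of 3 follows. □
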